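\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\bb}{\mathbf b}
\newcommand{\E}{\mathbb E}

\begin{document}
\title{Worst-Case Limits of Finite Rate Distributed Weight-Balancing Over Digraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lee, Michelusi and Scutari showed that a strongly connected digraph can be weight-balanced by finite rate simplex broadcasts, with total imbalance $\mathcal O(1/k)$ after $k$ timeslots. Their constant depends on the digraph. This paper studies how small it can be made. We give a deterministic one-bit algorithm, using no global knowledge, whose total imbalance divided by the total weight is at most $20/(k-\log_2M)$ on every strongly connected digraph with $M$ edges, for all $k>\log_2M$. With $B$ bits, the constant $20$ becomes $2+18/(2^B-1)$. Conversely, no deterministic algorithm guarantees a ratio below $(2-o(1))/k$ on all such digraphs with at most $k^2$ nodes, even with identifiers and unlimited messages. Some initial delay is unavoidable: reaching a fixed ratio $\epsilon\le1/2$ on all such digraphs with at most $N$ nodes takes $\Theta(\log\log N)$ one-bit timeslots. Finally, we construct sparse $N$-node digraphs on which the constant of the original algorithm is doubly exponential in $\sqrt N$.
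\end{abstract}

\begin{IEEEkeywords}
Weight-balancing, directed graph, adaptive quantization, lower bounds, transient behavior.
\end{IEEEkeywords}

\section{Introduction}
Many distributed averaging and optimization methods need edge weights for which the in-flow of each node equals its out-flow. Lee, Michelusi and Scutari \cite{LMS} computed such weights under severe constraints. Links are one-way (\emph{simplex}), a node sends the same few bits to all its out-neighbors, and it knows nothing about the network except its own degrees. They proved that the total imbalance after $k$ timeslots is $\mathcal O(1/k)$ \cite[Theorem 2]{LMS}.

That statement fixes the digraph and lets $k$ grow. On $N$ nodes, the underlying analysis ensures a decrease of the order of one step-size every $N^{2N-2}$ timeslots or so, while the step-sizes add up to only $\mathcal O(\log k)$. It therefore says little about a large network observed for a moderate time. We ask whether this long transient really occurs, and what the best algorithm can guarantee after $k$ timeslots.

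\subsection{Related works}
\noindent\textbf{Distributed weight-balancing.} Table~\ref{tab} lists the closest results. Broadcast schemes with real-valued messages converge geometrically, with a ratio that depends on the digraph \cite{RCH,MO}. Integer schemes that address out-neighbors individually terminate in time polynomial in $N$ \cite{GC,RCH,Rikos}. Simplex broadcasts at a prescribed rate were first treated in \cite{LMSc,LMS}. The recent tutorial \cite{Chen} covers the wider subject. One-bit broadcasts have also been used for global computation in anonymous dynamic networks, in time polynomial in $N$ \cite{BDV}. We know of no earlier finite rate balancing guarantee whose dependence on $N$ is only a logarithmic delay.

\begin{table}[t]
\centering
\caption{Weight-balancing over simplex links ($\eta$ is the total imbalance divided by the total weight)}\label{tab}
\begin{tabular}{|c|c|c|c|}\hline
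\textbf{Reference}&\textbf{Broadcast}&\textbf{Bits per timeslot}&\textbf{Guarantee}\\\hline
\cite[Sec.~III]{RCH}, \cite{MO}&yes&unlimited&geometric, ratio depends on the digraph\\\hline
\cite{GC}, \cite[Sec.~IV]{RCH}&no&not prescribed&exact after $\mathrm{poly}(N)$ timeslots\\\hline
\cite{LMSc,LMS}&yes&prescribed&$\mathcal O(1/k)$, constant depends on the digraph\\\hline
Ces\`aro averaging&yes&unlimited&$\eta\le2/(k+1)$\\\hline
Theorem~\ref{thm:up}&yes&any $B\ge1$&$\eta\le\big(2+\frac{18}{2^B-1}\big)/(k-\log_2M)$ for $k>\log_2M$\\\hline
\end{tabular}
\end{table}

\noindent\textbf{Dimension-free rates.} Our error measure is the $\ell_1$ criterion of matrix balancing \cite{AP}. With real-valued messages, the bound $2/(k+1)$ is classical: one averages the flows of a random walk over time, as in the mean ergodic theorem. Lower bounds of order $1/k$ are known for fixed-point iterations formed by convex combinations \cite{CC}. Ours concern arbitrary distributed algorithms. They use the standard observation that nodes with the same local view behave alike \cite{Angluin,Linial,HT}.

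\noindent\textbf{Adaptive quantization.} The one-sided transfers in our algorithm are those of chip-firing \cite{BL} and of \cite{LMSc}. Rescaling a quantizer according to its past outputs goes back to adaptive delta modulation \cite{Jayant}, and was applied to consensus in \cite{CFFZ}. Our contribution here is a particular rescaling rule, together with a proof that it delays the flow by only a constant factor on every digraph, after a logarithmic start.

\subsection{Summary of the main contributions}
All digraphs below are strongly connected.

\noindent\textbf{1) A $1/k$ rate with an absolute constant.} We give each node its own step-size. In the one-bit case, a node doubles it after sending $1$ and halves it after sending $0$. This yields the last row of Table~\ref{tab} (Theorem~\ref{thm:up}). With one bit, the weights also converge to a positive balanced solution, so all conclusions of \cite[Theorem 2]{LMS} are retained.

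\noindent\textbf{2) Lower bounds for all algorithms.} For $\log N\ll k\ll N$, the best relative imbalance that a deterministic $B$-bit algorithm can guarantee on digraphs with at most $N$ nodes lies between
\[
\frac{2-o(1)}k\qquad\text{and}\qquad\frac{2+18/(2^B-1)+o(1)}k .
\]
The lower bound holds even with unlimited messages (Theorem~\ref{thm:low}). In this range, unlimited bandwidth thus gains at most a factor $10+o(1)$ over one bit. At the start, bandwidth does matter. A fixed relative imbalance $\epsilon\le1/2$ takes $\Theta(\log\log N)$ one-bit timeslots in the worst case, whereas a constant number of real-valued ones suffices (Theorem~\ref{thm:bits} and Corollary~\ref{cor}). These lower bounds concern times at most proportional to $N$. They do not exclude faster asymptotic convergence on a fixed digraph.

\noindent\textbf{3) A doubly exponential transient.} Fix any step-size rule allowed in \cite{LMS}. For every large $N$, we construct an $N$-node digraph with out-degrees at most two on which the algorithm of \cite{LMS} has total imbalance $\Omega(1/\ln^5k)$, from a fixed time until $k=\exp(\exp(\sqrt N/8))$. This holds for any number of bits (Theorem~\ref{thm:slow}).

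Section~\ref{sec:not} fixes the notation, and Section~\ref{sec:alg} describes the model and the algorithm. Sections~\ref{sec:up}--\ref{sec:slow} establish the three contributions in order. Auxiliary results are proved in the appendices.

\section{Notation and Background}\label{sec:not}
We write $\log$ for the binary logarithm and $\ln$ for the natural one. A digraph $\mathcal G=(\mathcal V,\mathcal E)$ is always strongly connected, with at least two nodes and no loops or parallel edges. Let $M=|\mathcal E|$. Node $i$ has in-neighbors $\mathcal N_i^-$, in-degree $d_i^-$ and out-degree $d_i^+$. Let $\Delta=\max_id_i^-/d_i^+$, so that $\Delta\ge1$.

A weight matrix $\mathbf A$ gives each edge $(j,i)$ a weight $a_{ij}>0$. The total weights entering and leaving $i$ are $S_i^-$ and $S_i^+$, and the balance of $i$ is $b_i=S_i^--S_i^+$. The matrix is \emph{balanced} if $\bb=\mathbf0$.

\begin{definition}
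The \emph{total imbalance} is $\|\bb\|_1$, the \emph{total weight} is $S=\sum_{(j,i)\in\mathcal E}a_{ij}$, and the \emph{relative imbalance} is $\eta=\|\bb\|_1/S$.
\end{definition}
A normalization is needed to compare algorithms, since $\|\bb\|_1$ can be reduced by scaling all weights down.

Suppose that $\mathcal V$ is partitioned into cyclically ordered layers $\mathcal L_t$, with every edge going from a layer to the next. If $F_t$ is the weight entering $\mathcal L_t$, then the balances in $\mathcal L_t$ add up to $F_t-F_{t+1}$. Hence
\begin{equation}\label{eq:layers}
S=\sum_tF_t,\qquad\|\bb\|_1\ge\sum_t|F_t-F_{t+1}|.
\end{equation}

\section{Summary of the Proposed Algorithm}\label{sec:alg}
\subsection{System model and problem formulation}
Timeslots are numbered $0,1,\dots$. In a \emph{$B$-bit algorithm}, every node broadcasts one of $2^B$ symbols to its out-neighbors in every timeslot. Silence is not an additional symbol. All nodes run the same program. A node knows its two degrees and the time, and can tell its incoming links apart. After $k$ timeslots, node $i$ outputs positive weights $a_{ij}(k)$ for its incoming edges. These determine $\bb(k)$, $S(k)$ and $\eta(k)$.

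Let $\eta_B^*(k,N)$ be the infimum, over deterministic $B$-bit algorithms, of the largest $\eta(k)$ on digraphs with at most $N$ nodes. Let $K(\epsilon,N)$ be the least $k$ for which some deterministic one-bit algorithm has $\eta(k)\le\epsilon$ on all these digraphs. In both definitions, the algorithm may depend on $k$, $\epsilon$ and $N$. The algorithms that we construct do not.

\subsection{Weight-balancing with local step-sizes}
In Algorithm~\ref{alg}, $u_i$ is the amount that node $i$ has sent so far along each outgoing edge, including an initial unit. The \emph{reserve} $z_i$ is the amount per outgoing edge that it has received and not yet passed on. The node forwards as much of its reserve as its quantizer allows. Its out-neighbors reconstruct its step-size $\gamma_i$ from the symbols that they hear.

\begin{algorithm}[t]
\caption{Weight-Balancing With Local Step-Sizes}\label{alg}
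Set $q=2^B-1$, and $u_i(0)=1$, $\gamma_i(0)=3/2$ for all $i$. In timeslot $k$, each node $i$ does the following.
\begin{enumerate}
\item It broadcasts $n_i(k)\in\{0,1/q,\dots,1\}$, where
\begin{equation}\label{eq:z}
z_i(k)=1-u_i(k)+\frac1{d_i^+}\sum_{j\in\mathcal N_i^-}u_j(k),\qquad
n_i(k)=\min\left\{\frac1q\left\lfloor\frac{q\,z_i(k)}{\gamma_i(k)}\right\rfloor,1\right\}.
\end{equation}
\item For $j\in\mathcal N_i^-\cup\{i\}$, it computes
\begin{equation}\label{eq:update}
u_j(k+1)=u_j(k)+\gamma_j(k)n_j(k),\qquad\gamma_j(k+1)=\frac{1+3n_j(k)}2\,\gamma_j(k).
\end{equation}
\end{enumerate}
The weights after $k$ timeslots are $a_{ij}(k)=u_j(k)/(k+1)$.
\end{algorithm}

Any scheme that keeps the reserves nonnegative has $\|\bb(k)\|_1\le2M/(k+1)$. The difficulty is to keep the total weight of order $M$, which requires a constant fraction of all reserves to move in an average timeslot. A fixed step-size fails when many edges feed a node of out-degree one. An adaptive one might spend about $\log M$ timeslots readjusting at every hop. The rule \eqref{eq:update} avoids this because the new step-size is a \emph{linear} function of the old one and of the amount sent. The sum of the step-sizes of the in-neighbors then obeys the same recursion, driven by the amount received. As a result, a node that has caught up with its inflow once keeps up with it forever.

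\section{Convergence of the Proposed Algorithm}\label{sec:up}
\begin{theorem}\label{thm:up}
Run Algorithm~\ref{alg} with $B\ge1$ on a strongly connected digraph, and let $q=2^B-1$.
\begin{enumerate}
\item[(a)] For all $k\ge0$,
\begin{equation}\label{eq:abs}
\|\bb(k)\|_1\le\frac{2M}{k+1},\qquad
\max\left\{\frac{k-\log M}{(k+1)(1+9/q)},\ \frac1{\Delta+9/q}\right\}\le\frac{S(k)}M\le1.
\end{equation}
In particular,
\[
\eta(k)\le\frac{2+18/q}{k-\log M}\quad(k>\log M),\qquad\eta(k)\le\frac{2\Delta+18/q}{k+1}\quad(k\ge0).
\]
\item[(b)] Every edge $(j,i)$ satisfies $\inf_ka_{ij}(k)>0$.
\item[(c)] If $B=1$, then $\mathbf A(k)$ converges to a balanced weight matrix.
\end{enumerate}
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:up}}
\subsubsection{Proof of statement (a)}
Step 1 shows that the reserves are conserved, which bounds the imbalance. Step 2 bounds the reserve that a node fails to forward by its step-size. Step 3 sums this bound over time. We use the notation
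\[
y_i(k)=\gamma_i(k)n_i(k),\quad r_i(k)=z_i(k)-y_i(k),\quad
v_i(k)=\frac1{d_i^+}\sum_{j\in\mathcal N_i^-}y_j(k),\quad
\Gamma_i(k)=\frac1{d_i^+}\sum_{j\in\mathcal N_i^-}\gamma_j(k).
\]
By \eqref{eq:z} and \eqref{eq:update},
\begin{equation}\label{eq:rec}
z_i(k+1)=r_i(k)+v_i(k),\qquad
\gamma_i(k+1)=\tfrac12\gamma_i(k)+\tfrac32y_i(k),\qquad
\Gamma_i(k+1)=\tfrac12\Gamma_i(k)+\tfrac32v_i(k).
\end{equation}

\noindent\textbf{Step 1:} We have $z_i(0)=d_i^-/d_i^+>0$. Whenever $z_i(k)\ge0$, the quantizer gives $0\le y_i(k)\le z_i(k)$. By induction, all $z_i$, $y_i$ and $r_i$ are nonnegative. Moreover, $(k+1)b_i(k)=d_i^+(z_i(k)-1)$, and the balances add up to zero. Therefore
\begin{equation}\label{eq:mass}
\sum_id_i^+z_i(k)=M,\qquad(k+1)\|\bb(k)\|_1\le\sum_id_i^+(z_i(k)+1)=2M.
\end{equation}

\noindent\textbf{Step 2:} Call node $i$ \emph{saturated} in timeslot $k$ if $r_i(k)\ge\gamma_i(k)/q$. By \eqref{eq:z}, this forces $n_i(k)=1$. Let $\kappa_i$ be the first timeslot in which $i$ is not saturated, and let $\kappa=\max_i\kappa_i$. A node may be saturated again after $\kappa_i$. The next lemma covers those timeslots too.

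\begin{lemma}\label{lem:track}
For every node $i$:
\begin{enumerate}
\item[(i)] $\kappa_i\le1+\log M$, and $r_i(k)\le(\Delta-1)y_i(k)$ for $k<\kappa_i$;
\item[(ii)] for all $k\ge\kappa_i$, both $r_i(k)$ and $\Gamma_i(k)-\gamma_i(k+1)$ are at most $3\gamma_i(k+1)/q$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:track}.\end{IEEEproof}

\noindent\textbf{Step 3:} Let $U(k)=\sum_id_i^+u_i(k)=(k+1)S(k)$. Write $z_i=y_i+r_i$ in the first identity of \eqref{eq:mass}, and sum over the first $k$ timeslots. Since $U(0)=M$,
\begin{equation}\label{eq:budget}
(k+1)M=U(k)+\sum_{t<k}\sum_id_i^+r_i(t).
\end{equation}
Thus $S(k)\le M$. Summing the recursion for $\gamma_i$ in \eqref{eq:rec} gives
\[
\sum_{t<k}\gamma_i(t+1)=\gamma_i(0)-\gamma_i(k)+3(u_i(k)-1)\le3u_i(k).
\]
By Lemma~\ref{lem:track}(ii), the terms of the double sum in \eqref{eq:budget} with $t\ge\kappa_i$ contribute at most $9U(k)/q$.

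The terms with $t<\kappa_i$ can be bounded in two ways. By \eqref{eq:mass}, they contribute at most $\kappa M\le(1+\log M)M$. By Lemma~\ref{lem:track}(i), they also contribute at most $(\Delta-1)U(k)$. Hence
\[
(k-\log M)M\le(1+9/q)U(k),\qquad(k+1)M\le(\Delta+9/q)U(k),
\]
which completes the proof of \eqref{eq:abs}.

\subsubsection{Proof of statement (b)}
By \eqref{eq:abs}, the positive vectors $\mathbf u(k)/(k+1)$ are bounded. Each limit point $\mathbf a\ge\mathbf0$ is nonzero and satisfies $d_i^+a_i=\sum_{j\in\mathcal N_i^-}a_j$. If $a_i=0$, then $a_j=0$ for all in-neighbors $j$ of $i$, and strong connectivity gives $\mathbf a=\mathbf0$. So every limit point is positive, and (b) follows.

\subsubsection{Proof of statement (c)}
Let $q=1$. We show that $(\mathbf z(k),\boldsymbol\gamma(k))$ takes finitely many values. A step-size is either halved or doubled, and it is doubled only if $\gamma_i\le z_i\le M$. So all step-sizes are at most $2M$.

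For $k\ge\kappa$, Lemma~\ref{lem:track}(ii) and $y_i(k)\le\gamma_i(k+1)$ give
\[
\Gamma_i(k)\le4\gamma_i(k+1),\qquad z_i(k)\le4\gamma_i(k+1).
\]
The first inequality gives $\gamma_i(k+1)\ge\gamma_j(k)/(4|\mathcal V|)$ for $j\in\mathcal N_i^-$, and this also holds for $j=i$. By \eqref{eq:mass}, some node has $z_i(k)\ge1$, and hence $\gamma_i(k+1)\ge1/4$. Following paths from that node, we find that every step-size at time $k+|\mathcal V|$ is at least $(4|\mathcal V|)^{-|\mathcal V|}$.

Every step-size is $3$ times an integer power of two. The step-sizes therefore take finitely many values, all integer multiples of the smallest one, $\gamma_{\min}$. Each $d_i^+z_i(k)$ then lies in the finite set $(d_i^-+\gamma_{\min}\mathbb Z)\cap[0,M]$. The recursion for $(\mathbf z,\boldsymbol\gamma)$ is autonomous, so it is eventually periodic. So is $\mathbf y(k)$, and thus $\mathbf u(k)/(k+1)$ converges. The limiting weights are balanced by (a) and positive by (b).\hfill$\blacksquare$

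\subsection{Short horizons}
For $k\le\log M$ and large $\Delta$, Theorem~\ref{thm:up} may give no information. Sending the exponent of the reserve covers most of this range, at the cost of a factor $\log\log M$.

\begin{proposition}\label{prop:float}
There is a deterministic one-bit algorithm, using no global knowledge, such that $\eta(k)\le16\ell/k$ for all $k\ge1$ on every strongly connected digraph, where $\ell=1+2\lfloor\log(3+\log M)\rfloor$.
\end{proposition}
\begin{IEEEproof}See Appendix~\ref{app:float}.\end{IEEEproof}

\section{Lower Bounds for All Algorithms}\label{sec:low}
The first bound holds in a stronger model. An \emph{unrestricted algorithm} still uses simplex broadcasts, but its messages are unlimited. The nodes know the digraph up to isomorphism, though not their positions in it. They may use a shared random seed, i.i.d.\ private seeds, and identifiers assigned by a uniformly random permutation, these three sources being independent. Expectations are over seeds and identifiers, and we assume that the weights have finite means.

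\begin{theorem}\label{thm:low}
Let $m\ge2$ and $s\ge1$ be integers. There is a strongly connected digraph with $3s(4^m-1)$ nodes, and in- and out-degrees at most two, on which every unrestricted algorithm satisfies
\[
\E\|\bb(k)\|_1\ge\frac2{(m+12)s}\,\E S(k)\qquad\text{for all }k<ms.
\]
In particular, for each such $k$, a deterministic algorithm has $\eta(k)\ge2/((m+12)s)$ for some assignment of identifiers.
\end{theorem}

The second bound is caused by the finite rate.

\begin{theorem}\label{thm:bits}
Let $N$ be sufficiently large, and let $Bk\le\frac13\log\log N$. Consider any $B$-bit algorithm, which may depend on $N$ and may use a shared seed and i.i.d.\ private seeds. On some strongly connected digraph with at most $N$ nodes, $\eta(k)>1/2$ with probability at least $1/2$.
\end{theorem}

\begin{corollary}\label{cor}
\begin{enumerate}
\item[(a)] Fix $B\ge1$. If $k\to\infty$, $N/k\to\infty$ and $(\log N)/k\to0$, then
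\[
2-o(1)\le k\,\eta_B^*(k,N)\le2+\frac{18}{2^B-1}+o(1).
\]
\item[(b)] There is an absolute constant $c>0$ such that, for all large $N$ and $7/N\le\epsilon\le1/2$,
\[
c\left(\frac1\epsilon+\log\log N\right)\le K(\epsilon,N)\le\frac1c\min\left\{\frac1\epsilon+\log N,\ \frac{\log\log N}\epsilon\right\}.
\]
Thus $K=\Theta(1/\epsilon)$ for $7/N\le\epsilon\le1/\log N$, and $K=\Theta(\log\log N)$ for fixed $\epsilon\le1/2$.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
The upper bounds follow from Theorem~\ref{thm:up} and Proposition~\ref{prop:float}, since $M\le N^2$.

For the lower bound in (a), apply Theorem~\ref{thm:low} with $m=\lfloor\log_4\min\{N/(3k),k\}\rfloor$ and $s=\lceil(k+1)/m\rceil$. Eventually $s\le k$, so the digraph has at most $N$ nodes. Since $m\to\infty$ and $m=o(k)$, we have $(m+12)s=(1+o(1))k$.

For (b), take $m=2$ and $s=\lceil1/(7\epsilon)\rceil-1$. If $s\ge1$, the digraph has $45s\le N$ nodes, and $\eta(k)\ge1/(7s)>\epsilon$ for $k<2s$. In every case, $K\ge2s\ge2/(7\epsilon)-2$. Theorem~\ref{thm:bits} gives $K>\frac13\log\log N$. Averaging these two bounds proves the claim.
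\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:low}}
The digraph widens slowly and then narrows slowly. Far from the two turning points, nodes cannot tell how wide it is. The flow between layers is then forced to follow the width, although balance requires it to be constant.

\noindent\textbf{Step 1: The digraph.} Take cyclically ordered layers $\mathcal L_0,\dots,\mathcal L_{4ms-1}$ with
\[
|\mathcal L_t|=2^{\lfloor t/s\rfloor},\qquad|\mathcal L_{2ms+t}|=2^{2m-\lfloor t/s\rfloor},\qquad0\le t<2ms.
\]
Join consecutive layers of equal size by a perfect matching. Where the size doubles, give each node two out-neighbors of its own. Where it halves, give each node of the smaller layer two in-neighbors of its own. There are $3s(4^m-1)$ nodes. Each lies on a cycle through the single node of $\mathcal L_0$, so the digraph is strongly connected.

\noindent\textbf{Step 2: Forced flows.} The \emph{view} of node $i$ is the tree of walks of length at most $k$ that end at $i$, each marked with the degrees of its first node. By induction on $k$, the output of $i$ is a function of its view, the shared seed, and the identifiers and private seeds of the first nodes of these walks. Identifiers and private seeds are exchangeable. Hence two nodes have equally distributed in-flows if their views are the same and, within each view, distinct walks start at distinct nodes.

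For $1\le t<2ms$, nodes of $\mathcal L_t$ have in-degree one, and their out-degree depends only on $t\bmod s$. Nodes of $\mathcal L_{2ms+t}$ have out-degree one, and their in-degree depends only on $t\bmod s$. If $t\ge ms>k$, the view of such a node stays within the corresponding range of layers. It is then a path or a symmetric in-tree without repeated nodes, and within each range it depends only on $t\bmod s$. By symmetry, the order of the incoming links plays no role.

Let $F_t$ be the expected weight entering $\mathcal L_t$. Comparing the sizes of the layers, we obtain
\begin{equation}\label{eq:forced}
F_{t+s}=2F_t,\qquad F_{2ms+t+s}=\tfrac12F_{2ms+t},\qquad ms\le t<(2m-1)s.
\end{equation}

\noindent\textbf{Step 3: Total variation.} Let $V=\sum_t|F_t-F_{t+1}|$ and $\Phi=\max_tF_t$. By \eqref{eq:layers} and Jensen's inequality, $\E\|\bb(k)\|_1\ge V$ and $\E S(k)=\sum_tF_t$.

Starting from $\mathcal L_0$, split the cycle into four arcs of $ms$ layers. By \eqref{eq:forced}, the values on the second arc form $s$ geometric progressions with $m$ terms and ratio two. Their sum is at most $2s\Phi$, and their minimum is at most $2^{1-m}\Phi$. The same bounds hold on the fourth arc.

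Let $\Phi_1$ and $\Phi_3$ be the maxima on the first and third arcs. Going around the cycle through these two maxima and the two minima gives
\[
V\ge2(\Phi_1+\Phi_3)-2^{3-m}\Phi.
\]
Going through the global maximum and one minimum gives $V\ge2(1-2^{1-m})\Phi\ge\Phi$. Since $m2^{2-m}\le2$,
\[
\sum_tF_t\le ms(\Phi_1+\Phi_3)+4s\Phi\le\frac{ms}2V+(m2^{2-m}+4)s\Phi\le\frac{(m+12)s}2V.
\]
This proves the theorem.\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:bits}}
The \emph{fan} of width $n$ has nodes $p,v,x_1,\dots,x_n,w$ and edges $(p,v)$, $(v,x_j)$, $(x_j,w)$, $(w,p)$. It has four layers. Let $F_{\max}$ and $F_{\min}$ be the largest and smallest weights entering a layer. By \eqref{eq:layers},
\[
\eta\ge\frac{2(F_{\max}-F_{\min})}{3F_{\max}+F_{\min}},
\]
so $\eta\le1/2$ implies $F_{\max}\le5F_{\min}$.

Let $Q=2^{Bk}\le(\log N)^{1/3}$, $R=100Q$ and $L=\lfloor\log_R(N-3)\rfloor$. For large $N$, we have $L\ge4Q^2$. Run the algorithm on the fans of widths $R^l$, $1\le l\le L$. Use the same shared seed in all runs, and one private seed for each of the names $p,v,w,x_1,x_2,\dots$.

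In a given run, let $\sigma_v$ and $\sigma_w$ be the strings broadcast by $v$ and $w$. Each has $Q$ possible values. The nodes $p$ and $x_j$ have both degrees equal to one in every fan. So the weight of $(w,p)$ is $\alpha(\sigma_w)$, and the weight leaving $v$ is
\[
X(\sigma_v,n)=\sum_{j\le n}g_j(\sigma_v),
\]
where the positive functions $\alpha$ and $g_j$ depend on the seeds but not on $n$.

For a fixed string $\sigma$, the variables $g_j(\sigma)$ are exchangeable, so $\E[X(\sigma,n)/X(\sigma,Rn)]=1/R$. Call $l$ \emph{flat} if $X(\sigma,R^{l+1})\le25X(\sigma,R^l)$ for some $\sigma$. By Markov's inequality and a union bound, this has probability at most $25Q/R=1/4$.

Call $l$ \emph{successful} if $\eta(k)\le1/2$ in run $l$. Suppose that $l<l'$ are both successful and have the same pair $(\sigma_v,\sigma_w)$. Then
\[
X(\sigma_v,R^{l+1})\le X(\sigma_v,R^{l'})\le5\alpha(\sigma_w)\le25X(\sigma_v,R^l),
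\]
so $l$ is flat. Hence at most $Q^2$ successful indices are not flat. The expected number of successful indices is at most $Q^2+L/4\le L/2$. Some $l$ is therefore successful with probability at most $1/2$.\hfill$\blacksquare$

\subsection{Imbalance at a single node}
Theorem~\ref{thm:up} controls a sum over the nodes. No comparable bound holds for the ratio of out-flow to in-flow at every node. That ratio can be of order $N$ after a time of order $N$.

\begin{proposition}
For all $k\ge0$ and $d\ge2$, there are a strongly connected digraph with $k+2d+2$ nodes and a node $i$ such that every unrestricted algorithm has $\E S_i^+(k)=d\,\E S_i^-(k)$.
\end{proposition}
\begin{IEEEproof}
Take a path $v_0\to\dots\to v_{k+1}$ and nodes $x_1,\dots,x_d,w_1,\dots,w_d$. Add edges from each of $v_0,\dots,v_k$ to each of $w_1,\dots,w_{d-1}$. Add also all edges $(v_{k+1},x_j)$, $(x_j,w_l)$ and $(w_l,v_0)$. The view of $i=v_{k+1}$ and the view of each $x_j$ are paths of $k+1$ nodes, all with in-degree one and out-degree $d$. So each of the $d$ edges leaving $i$ has the same expected weight as the single edge entering it.
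\end{IEEEproof}

\section{The Transient Under a Common Step-Size}\label{sec:slow}
In Algorithm 1 of \cite{LMS}, all edges leaving node $i$ have the same weight $a_i(k)$, with $a_i(0)=1$. Let $\bar a_i(k)=S_i^-(k)/d_i^+$ and $e=\bar a_i(k)-a_i(k)$. With a step-size $\gamma(k)$ common to all nodes, and a resolution $B\ge1$ that may depend on $i$ and $k$, the update is
\[
a_i(k+1)=a_i(k)+\gamma(k)\,\mathrm{sgn}(e)\min\left\{2^{1-B}\left(\left\lceil2^{B-1}|e|/\gamma(k)\right\rceil-1\right),1\right\}.
\]
We treat a timeslot without transmissions as one with $\gamma(k)=0$ and no update. Only the following properties are needed.

\begin{assumption}\label{ass}
\begin{enumerate}
\item[(i)] $a_i(0)=1$, and $a_i(k+1)$ lies between $a_i(k)$ and $\bar a_i(k)$. Moreover, $|a_i(k+1)-a_i(k)|\le\gamma(k)$, with equality if $|\bar a_i(k)-a_i(k)|>\gamma(k)$.
\item[(ii)] $0\le\gamma(k)\le C/(k+1)$ for a constant $C$, and $\sum_k\gamma(k)=\infty$.
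\end{enumerate}
\end{assumption}
Property (i) follows from the displayed update for every $B\ge1$. Property (ii) holds under Assumptions 1 and 2 of \cite{LMS}. Indeed, their step-sizes lie between $c_2/(k+c_2)$ and $c_1c_2/(k+c_2)$ for positive constants $c_1,c_2$ \cite[Lemma 1]{LMS}, and transmissions occur at bounded intervals.

\begin{theorem}\label{thm:slow}
Fix step-sizes satisfying Assumption~\ref{ass}(ii). There are $k_0$ and $N_0$, depending only on them, with the following property. For each $N\ge N_0$, there is a strongly connected digraph with $N$ nodes and out-degrees at most two on which every sequence satisfying Assumption~\ref{ass}(i) has
\[
\|\bb(k)\|_1\ge\frac1{C^5(1+\ln k)^5}\qquad\text{for all }k_0\le k\le\exp\big(\exp(\sqrt N/8)\big).
\]
In the same range, $\eta(k)=\Omega(1/(N\ln^6k))$, with a constant depending only on $C$.
\end{theorem}
On these digraphs, $\sup_kk\|\bb(k)\|_1$ is therefore at least doubly exponential in $\sqrt N$. For Algorithm~\ref{alg}, it is at most $4N$, and the total weight lies in $[M/20,M]$ once $k\ge1+2\log M$.

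\subsection{Proof of Theorem~\ref{thm:slow}}
Measure time by $\tau_k=\sum_{t<k}\gamma(t)$, so that weights move at speed at most one. We build a chain of \emph{traps}, each of which recirculates almost all the flow that it receives. The main weight of a trap grows for as long as the preceding trap feeds it, and then needs equally long to fall. Meanwhile it feeds the next trap. The duration is multiplied at each trap, which gives one exponential. The bound $\tau_k\le C(1+\ln k)$, valid for $k\ge1$, gives the other.

Assumption~\ref{ass}(i) implies
\begin{equation}\label{eq:speed}
0\le a_i(k)\le1+\tau_k,\qquad a_i(k+1)\ge a_i(k)-\gamma(k),
\end{equation}
and
\begin{equation}\label{eq:follow}
a_i(k+1)\ge\min\{a_i(k)+\gamma(k),\ \bar a_i(k)-\gamma(k)\}.
\end{equation}
For \eqref{eq:follow}, note that the weight rises by $\gamma(k)$ if $\bar a_i(k)>a_i(k)+\gamma(k)$. Otherwise, both $a_i(k)$ and $\bar a_i(k)$ are at least $\bar a_i(k)-\gamma(k)$.

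\noindent\textbf{Step 1: The digraph.} Let
\[
T_s=(3/2)^s,\qquad\theta_s=8^{-s}T_s=(3/16)^s,\qquad\delta_s=C\exp(1-T_s/C).
\]
Since $\tau_{k+1}\le C(1+\ln(k+1))$ and $\gamma(k)\le C/(k+1)$,
\begin{equation}\label{eq:small}
\tau_{k+1}>T_s\quad\Longrightarrow\quad\gamma(k)\le\delta_s.
\end{equation}
The sequence $\delta_s$ decreases doubly exponentially. We can thus fix $s_0\ge1$ such that
\begin{equation}\label{eq:s0}
(9s+6)\delta_{s-1}\le\theta_s/2\qquad\text{for all }s\ge s_0.
\end{equation}
Fix $k_0\ge2$ with $\tau_{k_0}\ge3T_{s_0}$. Let $n=\lfloor\sqrt N/3\rfloor$, which exceeds $s_0$ for large $N$.

For $s_0\le s\le n$, trap $s$ is a path $x_{s,0}\to x_{s,1}\to\dots\to x_{s,3s}$, together with return edges $(x_{s,j},x_{s,0})$ for $1\le j\le3s$. For $s<n$, add the edge $(x_{s,3s},x_{s+1,0})$. The traps use at most $4n^2\le N/2$ nodes. Arrange the remaining nodes in a path $p_0\to\dots\to p_P$, and add the edges $(x_{n,3n},p_0)$ and $(p_P,x_{s_0,0})$. For large $N$, we have $P\ge k_0$.

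The digraph has a Hamiltonian cycle. The nodes $x_{s,j}$ with $j\ge1$ have in-degree one and out-degree two. All other nodes have out-degree one. Write $a_{s,j}$ for the weight of the edges leaving $x_{s,j}$.

\noindent\textbf{Step 2: Lower bounds on the weights.} Define
\[
h_s(\tau)=\max\{0,\min\{\tau-T_s,\ 5T_s-\tau\}\}.
\]
This function rises from $0$ at $T_s$ to $2T_s$ at $3T_s$, and returns to $0$ at $5T_s$.

\begin{lemma}\label{lem:tent}
For all $k\ge0$, $s_0\le s\le n$ and $1\le j\le3s$,
\[
a_{s,0}(k)\ge h_s(\tau_k),\qquad a_{s,j}(k)\ge2^{-j}h_s(\tau_k)-3\delta_s.
\]
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:tent}.\end{IEEEproof}

\noindent\textbf{Step 3: The imbalance.} Suppose that $2T_s\le\tau_k\le3T_s$, with $s_0\le s<n$. Then $h_s(\tau_k)\ge T_s$. By Lemma~\ref{lem:tent} and \eqref{eq:s0}, the weight $f=a_{s,3s}(k)$ entering trap $s+1$ satisfies
\[
f\ge\theta_s-3\delta_s\ge0.9\,\theta_s.
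\]
Let $\ell=3s+3$. Write $a_j$ and $b_j$ for the outgoing edge weight and the balance of $x_{s+1,j}$ at time $k$. We have $\sum_{j=0}^\ell b_j=f-a_\ell$. For $j\ge1$, we have $b_j=a_{j-1}-2a_j$, so $\sum_{j=1}^\ell2^{j-1-\ell}b_j=2^{-\ell}a_0-a_\ell$. Subtracting,
\[
f-2^{-\ell}a_0=b_0+\sum_{j=1}^\ell(1-2^{j-1-\ell})b_j\le\|\bb(k)\|_1.
\]
By \eqref{eq:speed}, $a_0\le1+3T_s\le4T_s$, so $2^{-\ell}a_0\le\theta_s/2$. Since $3/16>(2/3)^5$ and $T_s\le\tau_k/2$,
\[
\|\bb(k)\|_1\ge0.4\,\theta_s\ge0.4\,T_s^{-5}\ge\tau_k^{-5}\ge C^{-5}(1+\ln k)^{-5}.
\]

The intervals $[2T_s,3T_s]$ with $s_0\le s<n$ cover $[2T_{s_0},2T_n]$. For $k\ge k_0$, we have $\tau_k\ge2T_{s_0}$. For $k\le\exp(\exp(\sqrt N/8))$ and large $N$, we have $\tau_k\le C(1+\exp(\sqrt N/8))\le2T_n$, because $\frac13\ln\frac32>\frac18$. This proves the bound on $\|\bb(k)\|_1$. The bound on $\eta(k)$ follows from $S(k)\le2N(1+\tau_k)$.\hfill$\blacksquare$

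\section{Conclusions}
The constant in the $\mathcal O(1/k)$ rate of \cite{LMS} can be doubly exponential in $\sqrt N$. With local step-sizes, one-bit broadcasts reach relative imbalance of order $1/k$ with an absolute constant, after a logarithmic delay. For $\log N\ll k\ll N$, this order is optimal in the worst case, and the constant approaches the unquantized optimum $2$ exponentially fast in the number of bits.

Two gaps remain. We have not determined the exact constant for a fixed number of bits. For $1/\log N\ll\epsilon\ll1$, our bounds on $K(\epsilon,N)$ differ by a factor of up to $\mathcal O(\log\log N)$. We also make no claim about the speed of consensus iterations that use the computed weights.

\appendices
\section{Proof of Lemma~\ref{lem:track}}\label{app:track}
\noindent\textbf{Property (i):} Suppose that $i$ is saturated in timeslots $0,\dots,k$. Its step-size doubles in each of them, so
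\[
\tfrac32\,2^k=y_i(k)\le z_i(k)\le M
\]
by \eqref{eq:mass}. Hence $k<\log M$, which proves $\kappa_i\le1+\log M$.

No step-size grows by more than a factor two per timeslot. So, for such $k$, every node $j$ has $u_j(k)\le1+\frac32(2^k-1)\le y_i(k)$. Since $u_i(k)\ge1$, \eqref{eq:z} gives $z_i(k)\le\Delta y_i(k)$, that is, $r_i(k)\le(\Delta-1)y_i(k)$.

\noindent\textbf{Property (ii):} We drop the index $i$ and put $D(k)=\Gamma(k)-\gamma(k+1)$. By \eqref{eq:rec}, for $k\ge1$,
\begin{equation}\label{eq:D}
r(k)-r(k-1)=v(k-1)-y(k),\qquad D(k)=\tfrac12D(k-1)+\tfrac32\big(r(k)-r(k-1)\big).
\end{equation}
Since $\Gamma(0)=\frac32z(0)$, we have $D(0)=\frac32r(0)-\frac34$. As $r\ge0$, induction in \eqref{eq:D} gives
\begin{equation}\label{eq:Dr}
D(k)\le\tfrac32r(k)\qquad\text{for all }k\ge0.
\end{equation}

We now prove (ii) by induction on $k\ge\kappa_i$. If the node is not saturated in timeslot $k$, then
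\[
r(k)<\gamma(k)/q\le2\gamma(k+1)/q,
\]
and \eqref{eq:Dr} gives $D(k)\le3\gamma(k+1)/q$. This includes the case $k=\kappa_i$.

If it is saturated, then $k>\kappa_i$, $y(k)=\gamma(k)$ and $\gamma(k+1)=2\gamma(k)$. No in-neighbor sends more than its step-size, so $v(k-1)\le\Gamma(k-1)$. Thus $r(k)-r(k-1)\le D(k-1)$, and \eqref{eq:D} gives
\[
r(k)\le r(k-1)+D(k-1),\qquad D(k)\le2D(k-1).
\]
By the induction hypothesis, both right-hand sides are at most $6\gamma(k)/q=3\gamma(k+1)/q$.\hfill$\blacksquare$

\section{Proof of Proposition~\ref{prop:float}}\label{app:float}
Keep $u_i(0)=1$, the reserves $z_i$ of \eqref{eq:z}, and the weights $u_j(k)/(k+1)$. Each node broadcasts consecutive codewords of Elias's prefix-free code, which represents a positive integer $e$ by $1+2\lfloor\log e\rfloor$ bits \cite{Elias}.

At the start of a codeword, node $i$ reads its reserve $z$. If $z<1/2$, it sends $e=1$, which stands for the amount $0$. Otherwise, it sends the integer $e\ge2$ with $2^{e-3}\le z<2^{e-2}$, which stands for the amount $2^{e-3}$. When the codeword ends, $u_i$ increases by that amount.

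The amount lies in $[z/2-1/4,z]$, and a reserve decreases only when its own node completes a codeword. So the reserves stay nonnegative and \eqref{eq:mass} holds. In particular, $z\le M$, and codewords have length at most $\ell$.

Fix a timeslot $t$. Let $y$ be the amount of the codeword that $i$ is sending in timeslot $t$, and $y'$ that of the next one. Both end within $2\ell$ timeslots, and the second starts with a reserve of at least $z_i(t)-y$. Hence
\[
u_i(t+2\ell)-u_i(t)\ge y+y'\ge\tfrac12z_i(t)-\tfrac14.
\]
Multiplying by $d_i^+$ and summing gives $U(t+2\ell)-U(t)\ge M/4$, where $U=\sum_id_i^+u_i$. Therefore $U(k)\ge M+\frac M4\lfloor k/(2\ell)\rfloor\ge Mk/(8\ell)$, and $\eta(k)\le2M/U(k)\le16\ell/k$.\hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:tent}}\label{app:tent}
We use induction on $k$, for all $s$ and $j$ together. The case $k=0$ holds because $h_s(0)=0$. Assume the claim at time $k$, and fix $s$. Put $\gamma=\gamma(k)$, $h=h_s(\tau_k)$ and $h'=h_s(\tau_{k+1})$, so that $h'\le h+\gamma$. If $h'=0$, the claim at time $k+1$ holds because weights are nonnegative. Assume that $h'>0$. Then $\tau_{k+1}>T_s$, and \eqref{eq:small} gives $\gamma\le\delta_s$.

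\noindent\textbf{The nodes $x_{s,j}$, $j\ge1$.} Here $\bar a_{s,j}(k)=a_{s,j-1}(k)/2\ge2^{-j}h-\frac32\delta_s$. By \eqref{eq:follow},
\[
a_{s,j}(k+1)\ge2^{-j}h+\min\{\gamma-3\delta_s,\ -\tfrac32\delta_s-\gamma\}
\ge2^{-j}h+\tfrac12\gamma-3\delta_s\ge2^{-j}h'-3\delta_s.
\]

\noindent\textbf{The node $x_{s,0}$.} If $\tau_k\ge3T_s$, then $h'=h-\gamma$, and \eqref{eq:speed} gives the claim. Otherwise, $T_s-\delta_s<\tau_k<3T_s$. We first show that the weight $f$ entering trap $s$ from outside at time $k$ satisfies
\begin{equation}\label{eq:feed}
f\ge2\theta_s+(9s+2)\delta_s.
\end{equation}

Suppose that $s=s_0$. Then $k<k_0\le P$. By Assumption~\ref{ass}(i) and induction along the path, the edge leaving $p_j$ has weight one at all times up to $j$. So $f=1$. By \eqref{eq:s0}, the right-hand side of \eqref{eq:feed} is at most $\frac52\theta_s<1$.

Suppose that $s>s_0$. Since $T_{s-1}=\frac23T_s$, the range of $\tau_k$ gives $h_{s-1}(\tau_k)\ge T_s/3-\delta_s$. By the induction hypothesis,
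\[
f\ge8^{1-s}(T_s/3-\delta_s)-3\delta_{s-1}\ge\tfrac83\theta_s-4\delta_{s-1},
\]
and \eqref{eq:feed} follows from \eqref{eq:s0}.

By the induction hypothesis, the return edges of trap $s$ have total weight at least
\[
(1-8^{-s})h-9s\delta_s\ge h-2\theta_s-9s\delta_s,
\]
where we used $h\le2T_s$. Adding \eqref{eq:feed} gives $\bar a_{s,0}(k)\ge h+2\delta_s\ge h+2\gamma$. By \eqref{eq:follow}, $a_{s,0}(k+1)\ge h+\gamma\ge h'$.\hfill$\blacksquare$

\end{document}
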